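\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\ex}{\mathrm e}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Cost of Unstable Zeros in Adaptive Output Feedback with Lipschitz Matched Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This note determines the growth of the best worst-case tracking cost over a horizon $T$ for a controllable, left invertible linear plant with an unknown matched Lipschitz nonlinearity. The cost integrates the $q$th power of the state and input errors. Controllers are deterministic, the output carries noise of size $T^{-k}$ with $k$ large, and the zeros satisfy a generic condition. For a minimum phase plant the cost is bounded. With an unstable zero, $m$ inputs and $n\ge m+2$ states, it is $T^{\max\{0,1-q/(n-1)\}}$, up to logarithmic factors, for every positive Lipschitz constant below the distance to undetectability. From that distance on it is exponential. Below it, the proposed controller gives global boundedness and, in the absence of noise, asymptotic state tracking.
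\end{abstract}

\section{Introduction}
Model reference adaptive control has relied on stable plant zeros since its first stability proofs \cite{annbook}. The observer based designs of \cite{lavbook,gib,qu} rely on them as well. In particular, Gibson, Qu, Annaswamy and Lavretsky \cite{gib} obtain global stability and asymptotic tracking for minimum phase plants of relative degree one with linear matched uncertainty, and they point to globally Lipschitz regressors as an extension. Their reference model has the same zeros as the plant, so following it requires no cancellation of zeros. This note asks what the minimum phase assumption buys in that problem. The answer is that with stable zeros the uncertainty can be measured as it acts, whereas with an unstable zero it has to be learned. We determine how much can be learned, and how fast.

Output feedback for uncertain nonminimum phase nonlinear plants is studied in \cite{isi,naz,bok,san}, and with neural networks in \cite{hov}. These works give sufficient conditions for stabilization or ultimate boundedness. Unstable zeros are known to limit the accuracy of regulators and filters for known linear plants \cite{kwa}. Critical Lipschitz constants for discrete time state feedback go back to Xie and Guo \cite{xie}; see \cite{liu} for the vector case. Nonparametric adaptive control with measured states is treated in \cite{cal,bof}. We know of no earlier minimax tracking rate for nonparametric output feedback with unstable zeros.

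The plants considered here may have any relative degree and more outputs than inputs. They have no zeros on the imaginary axis, and distinct unstable zeros have distinct real parts unless they are conjugate. Let $\theta>0$ be the Lipschitz bound, and let $\theta_c$ be the norm of the smallest linear matched uncertainty that destroys detectability. For deterministic controllers, $n\ge m+2$, and sensor noise of size $T^{-k}$ with $k$ large, the minimax cost is
\[
\begin{cases}
\text{bounded},&\text{no unstable zero},\\
T^{\max\{0,1-q/(n-1)\}+o(1)},&\theta<\theta_c<\infty,\\
\text{at least exponential},&\theta\ge\theta_c .
\end{cases}
\]
A single unstable zero therefore brings a curse of dimensionality, however small $\theta$ is. For $n=m+1$ the first and last cases are unchanged, but our bounds in the middle case need not match.

Several ideas in the design are borrowed. Observing the zero dynamics through the input channel is due to Isidori \cite{isi}. We also use loop transfer recovery \cite{kwa,lavbook}, cyclic switching \cite{pait}, zooming \cite{bro}, stable inversion \cite{dev}, set membership estimation \cite{mil}, and the pairing of a robust controller with consistent models \cite{ho}. Lemma~\ref{lem:new} refines a nearest neighbor covering argument \cite{kul}. The lower bound defines the nonlinearity as the trajectory unfolds, as in \cite{xie}.

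Section II formulates the problem. Section III constructs the controller and proves stability. Section IV proves the upper and lower bounds on the cost. An example and conclusions follow in Sections V and VI.

\subsubsection*{Notation}
Norms are Euclidean or induced, and $\jmath=\sqrt{-1}$. The letters $c$ and $\kappa$ denote positive constants that may change from line to line, and $a\lesssim b$ or $a=O(b)$ means $\norm a\le\kappa b$. Unless stated otherwise, constants depend only on the data $A_m,B,C,\theta,\mathcal G,q$ introduced below. Appendix~\ref{app:facts} collects the standard facts that are used.

\section{Control Problem}
Consider the plant and reference model
\begin{align}
\dot x&=A_mx+B(\Lambda u+f(x)),\qquad y=C^Tx+v,\label{plant}\\
\dot x_m&=A_mx_m+Br,\label{ref}
\end{align}
with $x\in\R^n$, $u,r\in\R^m$ and $y\in\R^p$. The matrices $A_m,B,C$ are known, while $\Lambda$ and $f$ are not. The command $r$ and the noise $v$ are measurable and bounded, with $\norm{v(t)}\le\nu$ for a known $\nu\in[0,1]$. The following assumptions are in force.

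\begin{assm}\label{as1}
$A_m$ is Hurwitz and $\{A_m,B\}$ is controllable.
\end{assm}
\begin{assm}\label{as2}
$C^T(sI-A_m)^{-1}B$ has rank $m$ for some $s$.
\end{assm}
\begin{assm}\label{as3}
No zero lies on the imaginary axis. Two unstable zeros with the same real part are equal or conjugate.
\end{assm}
\begin{assm}\label{as4}
For a known $\theta>0$, $f$ belongs to the set $\mathcal F$ of $\theta$-Lipschitz maps $\R^n\to\R^m$ with $\norm{f(0)}\le1$.
\end{assm}
\begin{assm}\label{as5}
$\Lambda$ belongs to a known compact convex set $\mathcal G$ on which $\Lambda+\Lambda^T\ge2\underline\lambda I>0$.
\end{assm}

The plant of \cite{gib} has $f(x)=-\Lambda\Theta^{*T}x$. Assumption~\ref{as2} is left invertibility. It holds when $C^TB$ has full column rank, and it makes $B$ injective. Assumption~\ref{as3} replaces the minimum phase condition and permits repeated zeros. Assumption~\ref{as5} permits a nonsymmetric $\Lambda$ but, unlike \cite{gib}, requires a known lower bound.

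Let $e=x-x_m$, and let $u^*=\Lambda^{-1}(r-f(x_m))$ be the ideal input. Then
\begin{equation}\label{err}
\dot e=A_me+B\big(\Lambda(u-u^*)+f(x)-f(x_m)\big).
\end{equation}
In particular, on every time interval of length one,
\begin{equation}\label{unit}
\sup\norm e+\int\norm{\dot e}\lesssim\int\big(\norm e+\norm{u-u^*}\big).
\end{equation}
For a fixed $q\ge1$ and $T\ge2$, the tracking cost is
\[
J_T=\int_0^T\big(\norm e+\norm{u-u^*}\big)^q\,dt .
\]

A \emph{scenario} is a choice of $f,\Lambda,v,r,x(0),x_m(0)$ as above with $\norm{r(t)},\norm{x(0)},\norm{x_m(0)}\le1$. A \emph{controller} is any deterministic causal map from $y$ to $u$ for which, in each scenario, the closed loop has a unique solution on every interval $[0,t]$. It may depend on $T$, $\nu$, $x_m(0)$ and the whole command. The minimax cost is
\[
J^*(T,\nu)=\inf_{\text{controllers}}\ \sup_{\text{scenarios}}J_T .
\]
The distance to undetectability is
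\[
\theta_c=\min\{\norm F:\{A_m+BF,C^T\}\text{ is not detectable}\},
\]
where $F$ is real. The set of such $F$ is closed. It is empty exactly when the plant is minimum phase, and then $\theta_c=\infty$.

The proposed controller is
\begin{equation}\label{ctrl}
u=u_s+u_a,\qquad u_a=\hat\Lambda^{-1}\big(r-\hat f(x_m)\big),
\end{equation}
except that $u_a$ takes prescribed values on short calibration intervals. The feedback term $u_s$ is driven by $e_y=y-C^Tx_m$. The controller uses neither $T$ nor future values of $r$.

\section{Stability Analysis}
Throughout this section $\theta<\theta_c$. We first design $u_s$ and then the estimates $\hat\Lambda,\hat f$.

\subsection{The Feedback Term}
Consider the error model
\begin{equation}\label{model}
\dot e=A_me+B(\Lambda u_s+F(t)e+d),\quad e_y=C^Te+v,
\end{equation}
where $F$ is measurable and $\norm{F(t)}\le\theta$. Every measurable signal of norm at most $\theta\norm e$ can be written as $F(t)e$.

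The motions of the linear part that give zero output are $\ex^{Zt}\delta$, $\delta\in\cV$, with input $H\ex^{Zt}\delta$ (Appendix~\ref{app:facts}). On $\cV$ define
\[
\phi(\delta)=\min_{\norm F\le\theta}\norm{B(F-H)\delta}.
\]
This function is Lipschitz and absolutely homogeneous, and it vanishes exactly when $\norm{H\delta}\le\theta\norm\delta$. Put $\epsilon_0=1/28$.

\begin{lem}\label{lem:det}
There are an integer $T_0$, times $1\le t_1<\dots<t_M<T_0$ and $\kappa_0>0$ such that, for all $\delta\in\cV$,
\[
\norm{\ex^{ZT_0}\delta}\le\epsilon_0\norm\delta+\kappa_0\max_i\phi(\ex^{Zt_i}\delta).
\]
\end{lem}
\begin{proof}
Split $\cV=\cV_-\oplus\cV_+$ into the stable and unstable subspaces of $Z$. Suppose that $0\ne\delta\in\cV_+$ and $\phi(\ex^{Zt}\delta)=0$ for all $t\ge0$. By Assumption~\ref{as3}, one eigenvalue $z$, together with its conjugate, dominates this motion. Thus
\[
t^{-l}\ex^{-t\operatorname{Re}z}\ex^{Zt}\delta=\operatorname{Re}(\ex^{\jmath t\operatorname{Im}z}\zeta)+o(1)
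\]
for some $l\ge0$ and an eigenvector $\zeta$, which is real if $z$ is. By continuity and homogeneity, $\phi$ vanishes on the span of $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. If $\Pi$ is the orthogonal projector onto this span, then $F=H\Pi$ satisfies $\norm F\le\theta$ and $(A_m+BF)\zeta=z\zeta$. Since $C^T\zeta=0$, this contradicts $\theta<\theta_c$.

Compactness of the unit sphere now gives an integer $T_1$ and finitely many $s_i\in[0,T_1)$ with $\norm\delta\lesssim\max_i\phi(\ex^{Zs_i}\delta)$ on $\cV_+$. For an integer $T_2\ge1$ put $t_i=T_2+s_i$ and $T_0=T_1+T_2$. As $\phi$ is Lipschitz, every $\delta=\delta_-+\delta_+$ satisfies
\[
\norm{\ex^{ZT_0}\delta}\lesssim\norm{\ex^{ZT_2}\delta_-}+\max_i\phi(\ex^{Zt_i}\delta)
\]
with a constant independent of $T_2$. Take $T_2$ large.
\end{proof}

The next two lemmas supply an observer gain and a state feedback gain. They are proved in Appendix~\ref{app:gains}.

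\begin{lem}\label{lem:obs}
For each $\epsilon>0$ there are a continuous gain $L(t)$ on $[0,T_0]$ and a constant $\kappa_L$ with the following property. If $\dot\xi=A_m\xi+B(w+d)$, $\xi(0)\perp\cV$, $e_y=C^T\xi+v$ and
\begin{equation}\label{obs}
\dot{\hat e}=A_m\hat e-L(t)(e_y-C^T\hat e),\qquad\hat e(0)=0,
\end{equation}
then on $[1,T_0]$
\[
\norm{\xi-\hat e}\le\epsilon\big(\norm{\xi(0)}+\sup_{[0,T_0]}\norm w\big)+\kappa_L\int_0^{T_0}(\norm d+\norm v).
\]
\end{lem}

\begin{lem}\label{lem:steer}
For all $\sigma,\epsilon>0$ there is a gain $K$ such that, for all $\Lambda\in\mathcal G$ and $\norm{F(t)}\le\theta$, the solutions of $\dot\xi=(A_m+BF-B\Lambda K)\xi+Bw$ satisfy $\norm{\xi(\sigma)}\le\epsilon(\norm{\xi(0)}+\sup_{[0,\sigma]}\norm w)$.
\end{lem}

The sum $x_m+\hat e$ is a closed-loop reference model in the sense of \cite{gib}. It recovers the state up to a motion $\ex^{Zt}\eta$. To find $\eta$, the controller tries a finite list of candidates. It steers each candidate error to zero, switches off, and records how fast that error moves away.

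Let $\kappa_1>0$ bound $\norm B(\theta+\norm H)\norm{\ex^{Zt}}$ on $[0,T_0]$. Let $\eta_1,\dots,\eta_N$ be points of the unit ball of $\cV$ that form an $\epsilon_0/(\kappa_0\kappa_1)$-net of it. Time is divided into \emph{blocks} $[kT_0,(k+1)T_0)$. One scalar $R\ge0$, initially zero, passes from block to block. In each block, with $t$ measured from its start, run \eqref{obs}, put $\hat\xi_j=\hat e+R\ex^{Zt}\eta_j$, and proceed as follows.
\begin{enumerate}
\item For all $i\le M$ and $j\le N$, apply $u_s=-K\hat\xi_j$ on $[t_i+(2j-2)\sigma,\,t_i+(2j-1)\sigma)$.
\item Compute $S_j=\sigma^{-1}\max_i\norm{\hat\xi_j(t_i+2j\sigma)}$. Let $j^*$ be the first minimizing index.
\item Apply $u_s=-K\hat\xi_{j^*}$ on $[T_0-\sigma,T_0)$, and pass on $R^+=4\epsilon_0R+\kappa_0S_{j^*}$.
\end{enumerate}
At all other times $u_s=0$. This includes the first unit of time of each block. The number $\sigma$ is small enough that the intervals $[t_i,t_i+2N\sigma]$ and $[T_0-\sigma,T_0]$ are disjoint.

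\begin{lem}\label{lem:iss}
The parameters $\sigma,K,L$ can be chosen so that every solution of \eqref{model} satisfies, on block $k$,
\[
\norm e+\norm{u_s}\lesssim2^{-k}\norm{e(0)}+\sum_{l\le k}2^{l-k}D_l ,
\]
where $D_l$ is the integral of $\norm d+\norm v$ over block $l$.
\end{lem}
\begin{proof}
Consider one block, written as $[0,T_0]$, with integral $D$. Let $\eta$ be the orthogonal projection of $e(0)$ on $\cV$, and set
\begin{gather*}
\varrho=\norm{e(0)}+R,\quad \xi=e-\ex^{Zt}\eta,\quad E=\sup_{[1,T_0]}\norm{\xi-\hat e},\\
\delta_j=\eta-R\eta_j,\qquad \xi_j=e-\ex^{Zt}\delta_j .
\end{gather*}
Then $\norm{\delta_j}\le\varrho$, $\xi_j-\hat\xi_j=\xi-\hat e$, and
\begin{equation}\label{xij}
\dot\xi_j=(A_m+BF)\xi_j+B\big(\Lambda u_s+(F-H)\ex^{Zt}\delta_j+d\big).
\end{equation}
In this proof the constants in $O(\cdot)$ do not depend on $\sigma,K,L$. The constant $\kappa_K$ does not depend on $L$, and $\kappa$ may depend on all three.

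\emph{Choice of $K$ and $L$, given $\sigma$.} Take $K$ from Lemma~\ref{lem:steer} with tolerance $\epsilon_1$. Let $b$ be the value of $\norm{\xi_j}$ at the end of an interval on which $u_s=-K\hat\xi_j$. Let $b^-$ be the corresponding value for the preceding such interval, or zero if there is none. Since $u_s=0$ in between, $\xi_j=O(b^-+\varrho+D)$ at the start. Hence
\[
b\le O(\epsilon_1)(b^-+\varrho)+\kappa_K(E+D).
\]
For small $\epsilon_1$, induction gives $b\le\frac12\sigma^2\varrho+\kappa_K(E+D)$. Gronwall's inequality gives $\norm e+\norm{u_s}\le\kappa_K(\varrho+E+D)$ on the block. Apply Lemma~\ref{lem:obs} with tolerance $\epsilon_2$ and $w=\Lambda u_s+Fe-H\ex^{Zt}\eta$. It yields $E\le\epsilon_2\kappa_K(\varrho+E+D)+\kappa D$. For small $\epsilon_2$, therefore,
\begin{equation}\label{small}
\max\{b,E\}\le\sigma^2\varrho+\kappa D,\quad\norm e+\norm{u_s}\le\kappa(\varrho+D).
\end{equation}

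\emph{Choice of $\sigma$.} Integrate \eqref{xij} over the interval of length $\sigma$ ending at $t_i+2j\sigma$, on which $u_s=0$. If $\bar F$ is the mean of $F$ there, \eqref{small} gives
\[
\norm{\sigma^{-1}\hat\xi_j(t_i+2j\sigma)-B(\bar F-H)\ex^{Zt_i}\delta_j}\le\epsilon_3\varrho+\kappa D
\]
with $\epsilon_3=O(N\sigma)$. Since $\norm{\bar F}\le\theta$,
\begin{align}
\max_i\phi(\ex^{Zt_i}\delta_j)&\le S_j+\epsilon_3\varrho+\kappa D,\label{slow}\\
S_j&\le\kappa_1\norm{\delta_j}+\epsilon_3\varrho+\kappa D.\label{sup}
\end{align}
Fix $\sigma$ so that $\sigma^2+\kappa_0\epsilon_3\le\epsilon_0$.

\emph{Contraction.} We have $e(T_0)=\xi_{j^*}(T_0)+\ex^{ZT_0}\delta_{j^*}$. By Lemma~\ref{lem:det}, \eqref{small} and \eqref{slow},
\[
\norm{e(T_0)}\le2\epsilon_0\varrho+\kappa_0S_{j^*}+\kappa D .
\]
Let $a=\max\{0,\norm{e(0)}-R\}$, so that $\varrho\le a+2R$. Some $j$ has $\norm{\delta_j}\le a+\epsilon_0R/(\kappa_0\kappa_1)$. Thus \eqref{sup} gives $\kappa_0S_{j^*}\le3\epsilon_0R+\kappa(a+D)$. The values for the next block satisfy
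\[
a^+\le\tfrac14a+\kappa_2D,\qquad R^+\le\tfrac14R+\kappa_2(a+D)
\]
for a constant $\kappa_2>0$. Then $U=R+4\kappa_2a$ obeys $U^+\le U/2+\kappa D$. Since $\varrho\le\kappa U$, the claim follows from \eqref{small}.
\end{proof}

\subsection{The Adaptive Term}
Put $w=\Lambda u+f(x)$. Fix a smooth $\psi\ge0$ with support in $[0,1]$ and integral one. For $\cI=[t_\cI,t_\cI+h]$, let $x_\cI,u_\cI,w_\cI$ be the averages of $x,u,w$ with weight $\psi_\cI(t)=h^{-1}\psi((t-t_\cI)/h)$.

\begin{lem}\label{lem:inv}
There are $\ell\ge1$ and $\beta>0$ such that every $\cI\subset[0,\infty)$ of length $h\le1$ has a known kernel $G_\cI$ satisfying, for $t\ge t_\cI+h$,
\begin{multline*}
\Big\lVert\begin{bmatrix}x_\cI\\w_\cI\end{bmatrix}-\int_0^tG_\cI y\Big\rVert\\
\lesssim h^{-\ell}\big(\nu+\ex^{-\beta t_\cI}\norm{x(0)}+\ex^{-\beta(t-t_\cI)}\norm{x(t)}\big).
\end{multline*}
For a minimum phase plant the last term is absent.
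\end{lem}
\begin{proof}
By its Smith form, the system matrix \eqref{sysmat} has a rational left inverse $[R_1(s)\ R_2(s)]$ whose poles are zeros of the plant. Define $G_i$ by requiring the Fourier transform of $G_i(-t)$ to be $R_i(\jmath\omega)$ times that of $\psi_\cI(-t)$. The polynomial part of $R_i$ differentiates a fixed number of times. The strictly proper part has no imaginary poles, so it convolves with an exponentially decaying kernel, which is causal if all poles are stable. Hence $\norm{G_i(t)}\lesssim h^{-\ell}\ex^{-\beta|t-t_\cI|}$. In the minimum phase case $G_i(t)=0$ for $t\ge t_\cI+h$.

Extend $x$ and $w$ by zero outside $[0,t]$. Then $\dot x-A_mx-Bw$ consists of the impulses $x(0)$ at time $0$ and $-x(t)$ at time $t$. Applying the left inverse and averaging gives
\[
\begin{bmatrix}x_\cI\\w_\cI\end{bmatrix}=G_1(0)x(0)-G_1(t)x(t)+\int_0^tG_2C^Tx .
\]
Take $G_\cI=G_2$.
\end{proof}

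Let $\alpha=1/(\ell+1)$. Divide block $k$ into \emph{cells} of length $h_k$, where
\[
1/h_k=m+\big\lceil\min\{(k+1)^2,\nu^{-\alpha}\}\big\rceil
\]
and $0^{-\alpha}=\infty$. The first $m+1$ cells of a block are \emph{calibration cells}. On them $u_s=0$, and $u_a$ is set in turn to zero and to the $m$ unit vectors.

Put $\tau_k=0$ for a minimum phase plant and $\tau_k=\beta^{-1}(\ell+1)\log(1/h_k)$ otherwise. A cell $\cI$ of block $k$ is \emph{processed} $\tau_k$ time units after it ends. At that time the integral in Lemma~\ref{lem:inv} provides estimates $\hat x_\cI,\hat w_\cI$, and the model is updated to
\begin{equation}\label{fit}
(\hat\Lambda,\hat f)\in\operatorname*{arg\,min}_{\mathcal G\times\mathcal F}\ \max_{\cI\text{ processed}}\frac{\norm{\hat\Lambda u_\cI+\hat f(\hat x_\cI)-\hat w_\cI}}{|\cI|}.
\end{equation}
The initial model is any element of $\mathcal G\times\mathcal F$, and ties are broken by a fixed rule. By Kirszbraun's theorem, \eqref{fit} is a finite convex program in $\hat\Lambda$, $\hat f(0)$ and the values $\hat f(\hat x_\cI)$, with a compact feasible set. Bounded time intervals contain finitely many updates and switches, and between them the closed loop is globally Lipschitz. Solutions therefore exist for all time and are unique.

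\begin{thm}\label{thm:stab}
Let Assumptions \ref{as1}--\ref{as5} hold and $\theta<\theta_c$. For all initial states and every bounded command, the controller above keeps $x$ and $u$ bounded. If $\nu=0$, then $\lim_{t\to\infty}e(t)=0$.
\end{thm}
\begin{proof}
Here constants may also depend on bounds for $x(0)$, $x_m(0)$ and $r$. Equation \eqref{err} has the form \eqref{model} with disturbance $\Lambda(u_a-u^*)$. This is bounded because $(\hat\Lambda,\hat f)\in\mathcal G\times\mathcal F$. By Lemma~\ref{lem:iss}, $x$, $u$ and $\dot x$ are bounded.

For a cell of block $k$, each term inside the parentheses in Lemma~\ref{lem:inv} is $O(h_k^{\ell+1})$. The estimates are thus accurate to $O(h_k)$. Also, $x$ varies by $O(h_k)$ on the cell. The objective in \eqref{fit} is therefore $O(1)$ at the true model, and hence at the fitted one. With $\tilde\Lambda=\Lambda-\hat\Lambda$ and $\tilde f=f-\hat f$, subtraction gives
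\[
\tilde\Lambda u_\cI+\tilde f(x(s))=O(h_k)
\]
for every time $s$ in a processed cell $\cI$ of block $k$. If $k\ge1$, the calibration cells of block $k-1$ have been processed as well. Subtracting their relations from one another gives $\tilde\Lambda=O(h_{k-1})=O(h_k)$. For $k=0$ this bound is trivial. It follows that $\tilde f(x(s))=O(h_k)$.

Now write \eqref{err} in the form \eqref{model} a second time, with
\[
F(t)e=\hat f(x)-\hat f(x_m),\quad d=\Lambda u_a+f(x)-r-F(t)e .
\]
This $d$ is bounded, and outside calibration cells it equals $\tilde\Lambda u_a+\tilde f(x)$. At such times
\begin{equation}\label{nn}
\norm{d(t)}\lesssim\norm{x(t)-x(s)}+h_k
\end{equation}
whenever $s$ lies in a cell of block $k$ processed by time $t$.

Let $\nu=0$ and $\epsilon>0$. From some time on, $h_k\le\epsilon$. The states visited after that time form a bounded set, so finitely many of them form an $\epsilon$-net of it. Once their cells are processed, \eqref{nn} gives $d=O(\epsilon)$ outside calibration cells. The calibration time per block tends to zero. Hence $D_k\to0$, and Lemma~\ref{lem:iss} gives $e\to0$.
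\end{proof}

\begin{rem}
The second decomposition evaluates the model error at the plant state, where data are collected, and not at $x_m$. This is why no persistent excitation is required of the command.
\end{rem}

\section{Performance Analysis}
\subsection{Upper Bounds}
A plant with a zero has $n>m$, since for $n=m$ Assumption~\ref{as2} makes $C^T$ injective. Put
\[
n'=\begin{cases}n-1,&n\ge m+2,\\ n-\tfrac12,&n=m+1,\end{cases}\qquad\gamma=\max\{0,1-q/n'\}.
\]
A \emph{path} is an absolutely continuous function $x$ with $\dot x-A_mx\in\operatorname{im}B$. Most points cannot be held by any input, and this limits the time that a path can spend in unexplored regions.

\begin{lem}\label{lem:new}
Let $n>m$, $\tau\ge1$ and $0<\epsilon\le1$. Let $x$ be a path on an interval starting at $t_0$, with $x,\dot x=O(1)$. Call $t$ \emph{new} if $\norm{x(t)-x(s)}>\epsilon$ for all $s\in[t_0,t-\tau]$. The new times have measure $O(\tau\epsilon^{-n'}\log(2/\epsilon))$.
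\end{lem}
\begin{proof}
Cover the range of $x$ by a grid of closed cubes of diameter $\epsilon$. The new times spent in a cube lie within $\tau$ of the first visit to it. Let $\Pi$ project orthogonally onto $(\operatorname{im}B)^\perp$, so that $\Pi\dot x=\Pi A_mx$. For a cube with center $\bar x$ put $\rho=\norm{\Pi A_m\bar x}$.

Suppose $\rho\ge\kappa\sqrt\epsilon$ with $\kappa$ large. For a time $c\rho$ after any visit, $\Pi\dot x$ stays within $\rho/2$ of $\Pi A_m\bar x$. During that time the path spends at most $2\epsilon/\rho$ in the cube. The visits in a window of length $\tau$ are covered by $O(\tau/\rho)$ such intervals. Every cube therefore contributes $O(\tau\min\{1,\epsilon/\rho^2\})$.

Since $\Pi A_m$ has rank $n-m$, there are $O(\epsilon^{-n}\varrho^{n-m})$ cubes with $\rho\le\varrho$, for any $\varrho\ge\sqrt\epsilon$. The total is
\[
O\Big(\tau\epsilon^{1-n}\sum_\varrho\varrho^{\,n-m-2}\Big),
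\]
where $\varrho$ runs over dyadic multiples of $\sqrt\epsilon$ up to $O(1)$. The sum is $O(\log(2/\epsilon))$ if $n\ge m+2$, and $O(\epsilon^{-1/2})$ if $n=m+1$.
\end{proof}

\begin{thm}\label{thm:up}
Let Assumptions \ref{as1}--\ref{as5} hold and $\theta<\theta_c$. In every scenario and for all $T\ge2$, the controller of Section III satisfies the following bounds.
\begin{enumerate}
\item If the plant is minimum phase, $J_T\lesssim1+T\nu^\alpha$.
\item Otherwise, $J_T\lesssim T^\gamma\log^3T+T\nu^\alpha$.
\item If $\mathcal F$ is replaced by its linear members, both in Assumption~\ref{as4} and in the controller, $J_T\lesssim\log T+T\nu^\alpha$.
\end{enumerate}
\end{thm}
\begin{proof}
Use the disturbance $d$ of \eqref{nn}. Its definition gives $u-u^*=O(\norm{u_s}+\norm e+\norm d)$. Lemma~\ref{lem:iss} and the inequalities of Young and H\"older yield
\[
J_T\lesssim1+T\nu^q+\int_0^{T+T_0}\norm d^q .
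\]
Calibration cells contribute $O(\sum_kh_k)=O(1+T\nu^\alpha)$. We consider the remaining times.

1) The preceding cell has already been processed, so \eqref{nn} gives $d=O(h_k)$ on block $k$.

2) Let $\nu^\alpha\le\epsilon\le1$ and $\epsilon>0$. After the time $t_0=T_0\lceil\epsilon^{-1/2}\rceil$ all cells have length at most $\epsilon$. Up to time $T+T_0$, each cell is processed within $\tau=\kappa\log T$ of its start. Choose $\kappa_3\ge\sup\norm d$ larger than twice the constant in \eqref{nn}. Then $\norm{d(t)}>\kappa_3\epsilon$ implies that $t<t_0$ or that $t$ is new.

Put $\epsilon_*=\max\{T^{-1/n'},\nu^\alpha\}$. For $\epsilon\ge\epsilon_*$, Lemma~\ref{lem:new} bounds the measure of these times by $O(\epsilon^{-n'}\log^2T)$. Thus
\[
\int\norm d^q\lesssim T\epsilon_*^q+\log^2T\int_{\epsilon_*}^1\epsilon^{q-1-n'}d\epsilon ,
\]
and the last integral is $O(T^\gamma\log T)$.

3) The proof of Theorem~\ref{thm:stab} applies unchanged. Keep $\epsilon,t_0,\tau$ as above. For $t\ge t_0+\tau$, let $\mathcal K_t$ be the convex hull of the ball of radius $\epsilon$ about zero and the points $\pm x(s)$, $t_0\le s\le t-\tau$. We have $\tilde\Lambda=O(\epsilon)$, and the linear map $\tilde f$ is $O(\epsilon)$ on $\mathcal K_t$. So $d(t)=O(\epsilon)$ if $x(t)\in2\mathcal K_t$.

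Otherwise $\mathcal K_{t+\tau}$ contains the disjoint sets $\mathcal K_t$ and $\frac34x(t)+\frac14\mathcal K_t$, and the volume grows by the factor $1+4^{-n}$. The exceptional times therefore have measure $O(\epsilon^{-1/2}+\tau\log(2/\epsilon))$. Integrating against $\epsilon^{q-1}d\epsilon$ over $[\nu^\alpha,1]$ proves the claim.
\end{proof}

\subsection{Lower Bounds}
We first construct a command that leads the reference model slowly through many disjoint tubes. Use the Brunovsk\'y coordinates of Appendix~\ref{app:facts}. If $n>m$, some chain has length at least two. Let $\pi_1,\pi_2$ be its first two coordinates, so that $\frac d{dt}\pi_1x=\pi_2x$ along every path.

\begin{lem}\label{lem:tubes}
Let $n>m$. There are $s_0\in(0,\frac12]$ and $c_0>0$ with the following property. For an integer $N\ge1$ and $\tau\ge1$, put $\epsilon=c_0N^{-1/(n-1)}\tau^{1-n}$ and, for $i=1,\dots,N$,
\begin{align*}
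\cI_i&=[(2\pi i-s_0)\tau,\ (2\pi i+s_0)\tau],\\
\cI_i'&=[(2\pi i-2s_0)\tau,\ (2\pi i+s_0)\tau].
\end{align*}
There is a solution of \eqref{ref} on $[0,2\pi(N+1)\tau]$, with $\norm r,\norm{x_m(0)}\le1$, for which the open $\epsilon$-neighborhoods $U_i$ of $x_m(\cI_i)$ satisfy:
\begin{enumerate}
\item[(a)] If $|t/\tau-2\pi i|\ge2s_0$, then $\operatorname{dist}(x_m(t),U_i)\ge2\epsilon$. In particular the $U_i$ are disjoint.
\item[(b)] $\pi_2\xi\ge c/\tau$ for all $\xi$ within $\epsilon$ of $x_m(\cI_i')$.
\item[(c)] In a time interval of length one, a path $x=x_m+e$ meets $O\big(1+\epsilon^{-1}\int(\norm e+\norm{\dot e})\big)$ of the $U_i$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $A_0=A_m+BK_0$ with simple eigenvalues $\pm\jmath,\dots,\pm\lfloor n/2\rfloor\jmath$, and also $0$ if $n$ is odd. Then $\ex^{2\pi A_0}=I$. Choose a point $a_*$ of least period $2\pi$ with $\pi_2a_*>0$. Let $\Sigma$ be an $(n-1)$-dimensional cube centered at $a_*$ and transversal to $A_0a_*$. The map $(s,a)\mapsto\ex^{A_0s}a$ on $(\R/2\pi\mathbb Z)\times\Sigma$ is injective on the circle $a=a_*$ and has an invertible derivative there. For small $\Sigma$ it is therefore bi-Lipschitz. For small $\Sigma$ and $s_0$ we also have $\pi_2\ex^{A_0s}a\ge c$ when $|s|\le2s_0$.

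Take distinct points $a_0,\dots,a_{N+1}$ of a cubic grid in $\Sigma$ with spacing $\rho=cN^{-1/(n-1)}$, where $c$ is small and consecutive points are neighbors. Put $X(s)=\ex^{A_0s}a_i$ for $|s-2\pi i|\le2$. By controllability these pieces can be joined into a path with
\[
\dot X-A_0X=O(\rho).
\]
Suppose $|s-2\pi i|\le s_0$ and $|s'-2\pi i|\ge2s_0$. If $s'$ is at distance less than $2s_0$ from $2\pi\mathbb Z$, then $X(s')$ lies on the orbit of another grid point. Otherwise the phases differ by at least $s_0$, and the distance from $X(s)$ to $X(s')$ is at least $cs_0-O(\rho)$. In both cases
\begin{equation}\label{sep}
\norm{X(s)-X(s')}\ge c\rho .
\end{equation}

Let $\Gamma$ multiply the $l$th coordinate of each chain by $c\tau^{1-l}$, and put $x_m(t)=\Gamma X(t/\tau)$. This is a path, and for small $c$ its input and initial state have norm at most one. Since $\Gamma^{-1}=O(\tau^{n-1})$, \eqref{sep} gives (a) for small $c_0$. Property (b) follows from $\pi_2\Gamma=c\pi_2/\tau$ and $\epsilon\le c_0/\tau$.

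For (c), put $\xi(t)=\ex^{-A_0t/\tau}\Gamma^{-1}x(t)$. Then
\[
\dot\xi=O\big(\rho+\tau^{n-1}(\norm e+\norm{\dot e})\big).
\]
When $x\in U_i$, the point $\xi$ is within $O(c_0\rho)$ of the orbit of $a_i$. Distinct orbits are $c\rho$ apart. For small $c_0$, $\xi$ must therefore travel at least $c\rho/2$ between visits to different tubes. As $\tau^{n-1}/\rho=O(1/\epsilon)$, (c) follows.
\end{proof}

\begin{thm}\label{thm:low}
Let Assumptions \ref{as1}, \ref{as2}, \ref{as4} and \ref{as5} hold, and let the plant have a zero $z$ with $\operatorname{Re}z>0$. For $0<\nu\le1$ and $T\ge\kappa\log(2/\nu)$,
\[
J^*(T,\nu)\ge\frac{c\,T^{1-q/(n-1)}}{\log^{qn}(2/\nu)} .
\]
The bound holds even for controllers that know $\Lambda$ and $x(0)$.
\end{thm}
\begin{proof}
\emph{A hidden motion.} Let $\zeta$ be an eigenvector of $Z$ for $z$, real if $z$ is real. Then $\operatorname{Re}(\ex^{zt}\zeta)$ is a path with zero output and norm comparable to $\ex^{t\operatorname{Re}z}$. Multiply the first coordinate of each chain by a smooth cutoff and differentiate. This gives a smooth path $\Delta_0$ that vanishes for $t\le0$ and equals $\operatorname{Re}(\ex^{zt}\zeta)$ for $t\ge1$. Its output is supported in $[0,1]$.

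Take $\tau=\kappa\log(2/\nu)$ with $\kappa$ large, so that in particular $s_0\tau\ge1$. Use the command of Lemma~\ref{lem:tubes} with $N=\lfloor T/(2\pi\tau)\rfloor-1\ge1$. Let $\mu=c_1\epsilon$, with $c_1$ small, and on $\cI_i'$ define
\[
\Delta(t)=\mu\,\ex^{-2s_0\tau\operatorname{Re}z}\Delta_0(t-\min\cI_i).
\]
Write $\dot\Delta=A_m\Delta+Bw$. Both $\Delta$ and $w$ vanish before $\cI_i$, and on $\cI_i'$
\begin{equation}\label{hid}
\Delta,w,\dot w=O(\mu),\quad\norm{C^T\Delta}\le\nu,\quad\int\norm\Delta^q\ge(2c_2\mu)^q
\end{equation}
for a constant $c_2>0$. Decrease $c_2$ so that, by \eqref{unit}, a cost below $(c_2\mu)^q$ on $\cI_i'$ forces $\norm e\le\mu$ there.

\emph{Construction of the scenario.} Fix a controller and any $\Lambda\in\mathcal G$. Start with $x(0)=x_m(0)$, $f=0$ and $v=0$. For $i=1,\dots,N$ in turn, we may change $f$ on $U_i$ and $v$ on $\cI_i$. Call $i$ \emph{spoiled} if the current closed-loop trajectory $x$ meets $U_i$ at or before $\min\cI_i'$. No change is made if $i$ is spoiled, or if the cost on $\cI_i'$ is already at least $(c_2\mu)^q$.

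In the remaining case $\norm e\le\mu$ on $\cI_i'$. Put $x'=x+\Delta$ there. For small $c_1$, both $x$ and $x'$ stay within $\epsilon/2$ of $x_m$. By (a) they avoid the earlier tubes, so the current $f$ vanishes along both. Since $x'$ is a path, (b) gives
\[
\norm{x'(t)-x'(t')}\ge c|t-t'|/\tau\qquad(t,t'\in\cI_i').
\]
Define
\[
g(x'(t))=w(t)\ \ (t\in\cI_i'),\qquad g=0\ \text{ outside }U_i .
\]
Whenever $w(t)\ne0$, the point $x'(t)$ is at least $\epsilon/2$ from the complement of $U_i$. Hence $g$ is well defined. By \eqref{hid}, its Lipschitz constant is $O(\mu\tau+\mu/\epsilon)=O(c_1)$, which is at most $\theta$ for small $c_1$. Extend $g$ to $\R^n$ by Kirszbraun's theorem. Replace $f$ by $f+g$, and set $v=-C^T\Delta$ on $\cI_i$.

The new $f$ is $\theta$-Lipschitz. Indeed, a segment joining two different tubes contains a point outside all tubes, where every summand vanishes. Also $f(0)=0$, because (b) excludes the origin from the tubes. We thus have a valid scenario.

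Before $\cI_i'$, neither $x$ nor $x_m$ meets $U_i$, so the trajectory and its cost are unchanged there. On $\cI_i'$, the function $x'$ solves the new plant equation with the old input and produces the old measurement. By causality and uniqueness it is the new closed-loop trajectory. Its error is $e+\Delta$. By \eqref{hid} and Minkowski's inequality, the new cost on $\cI_i'$ is at least $(c_2\mu)^q$.

\emph{Counting.} Later changes do not affect earlier times. In the final scenario, each unspoiled index thus contributes at least $c\epsilon^q$, and there are $O(J_T/\epsilon^q)$ such indices.

Consider a unit interval $[k,k+1]$ containing a visit that spoils some index. Let $b$ be the integral of $\norm e+\norm{u-u^*}$ over it. At that visit $\norm e\ge2\epsilon$ by (a), so $b\ge c\epsilon$ by \eqref{unit}. By (c) and \eqref{unit}, the number of tubes met in the interval is
\[
O(1+b/\epsilon)=O\big((b/\epsilon)^q\big).
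\]
By Jensen's inequality, $b^q$ is at most the cost on the interval. The number of spoiled indices is therefore $O(J_T/\epsilon^q)$ as well. Hence
\[
J_T\ge cN\epsilon^q\ge c\,(T/\tau)^{1-q/(n-1)}\tau^{-q(n-1)} .
\]
Since $1+q(n-1)\le qn$, the theorem follows.
\end{proof}

\begin{thm}\label{thm:exp}
Let Assumptions \ref{as1}--\ref{as5} hold and $\theta\ge\theta_c$. Then $J^*(T,\nu)\ge c\,\ex^{cT}$, and no controller keeps $x$ bounded in every scenario, even if $\nu=0$.
\end{thm}
\begin{proof}
Take $f(x)=Fx$ with $F$ attaining $\theta_c$. There are $z$ with $\operatorname{Re}z\ge0$ and a unit vector $\zeta$, real if $z$ is, such that $(A_m+BF)\zeta=z\zeta$ and $C^T\zeta=0$. Then $z$ is a zero, so $\operatorname{Re}z>0$. The initial states $0$ and $\operatorname{Re}\zeta$ produce the same measurements and inputs. The resulting states differ by $\operatorname{Re}(\ex^{zt}\zeta)$, which gives both claims.
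\end{proof}

\begin{cor}\label{cor:main}
Let Assumptions \ref{as1}--\ref{as5} hold, fix $k\ge1/\alpha$, and write $J^*=J^*(T,T^{-k})$. For large $T$, with constants that may depend on $k$:
\begin{enumerate}
\item If the plant is minimum phase, $c\le J^*\le\kappa$.
\item If it has an unstable zero, $\theta<\theta_c$ and $n\ge m+2$, then with $\gamma=\max\{0,1-q/(n-1)\}$,
\[
c\,T^\gamma\log^{-qn}T\le J^*\le\kappa\,T^\gamma\log^3T .
\]
\item If $\theta\ge\theta_c$, then $J^*\ge c\,\ex^{cT}$.
\end{enumerate}
\end{cor}
\begin{proof}
Taking $\norm{e(0)}=1$ in \eqref{unit} gives $J^*\ge c$. The other bounds are Theorems \ref{thm:up}--\ref{thm:exp}.
\end{proof}

\begin{rem}
In Theorem~\ref{thm:low} the noise serves only to start the hidden motion, which the unstable zero then amplifies. This is why $\nu$ enters through a logarithm, and the exponent of the lower bound persists for noise as small as $\exp(-T^{o(1)})$. No polynomial lower bound is claimed for $\nu=0$, for randomized controllers, or for a cost without the input term.
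\end{rem}

\section{Example}
Let $x=[\xi\ \dot\xi\ \ddot\xi\ \xi^{(3)}]^T$ and, with $s=d/dt$, consider
\[
(s+2)^4\xi=\Lambda u+f(x)
\]
with quadratic cost and noise as in Corollary~\ref{cor:main}. The outputs $\dot\xi+\xi$ and $\dot\xi-\xi$ give linear parts with the same magnitude response.

For the first output the zero is $-1$, and the minimax cost is bounded for every $\theta$. For the second the zero is $1$, with $\zeta=[1\ 1\ 1\ 1]^T$ and $H\zeta=3^4$. Detectability is lost exactly when $F\zeta=81$, so $\theta_c=81/2$. For every $0<\theta<81/2$, the minimax cost is $T^{1/3}$ up to logarithmic factors. It is $O(\log T)$ in the same range if $f$ is known to be linear. For $\theta\ge81/2$ it grows at least exponentially.

\section{Conclusions}
For the class studied here, stable zeros are not needed for adaptive state tracking by output feedback. Noise-free asymptotic tracking is possible for the whole class exactly when the Lipschitz bound is below the distance to undetectability. What an unstable zero changes is the cost: under even a minute amount of sensor noise, the nonlinearity must be learned at a rate set by the state dimension. The controller that attains this rate uses large gains and growing memory, and it is meant to establish the limit. The exact exponent for $n=m+1$ and the cases excluded by Assumption~\ref{as3} are not settled here.

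\appendices
\section{Zeros, Canonical Form and Lipschitz Extension}\label{app:facts}
Under Assumption~\ref{as2}, the system matrix
\begin{equation}\label{sysmat}
\begin{bmatrix}sI-A_m&-B\\C^T&0\end{bmatrix}
\end{equation}
has full column rank except at finitely many $s$, the \emph{zeros}. The plant is \emph{minimum phase} if all zeros have negative real part. There are a subspace $\cV\subset\ker C^T$ and a linear map $H:\cV\to\R^m$ such that $Z=A_m+BH$ maps $\cV$ into itself. A solution of $\dot\xi=A_m\xi+Bw$ has $C^T\xi=0$ on $[0,t]$, $t>0$, if and only if $\xi\in\cV$ and $w=H\xi$ almost everywhere on that interval. The eigenvalues of $Z$ are the zeros \cite[Chs.~7--8]{tsh}.

If $\{A_m,B\}$ is controllable and $B$ is injective, there are linear coordinates, grouped in $m$ chains, in which the only constraint on a path is that each coordinate of a chain, other than the first, is the derivative of the preceding one \cite{bru}.

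Kirszbraun's theorem states that a $\theta$-Lipschitz map from a subset of $\R^n$ to $\R^m$ has a $\theta$-Lipschitz extension to $\R^n$ \cite{kir}.

\section{Proofs of Lemmas \ref{lem:obs} and \ref{lem:steer}}\label{app:gains}
\begin{proof}[Proof of Lemma~\ref{lem:obs}]
For $\mu>0$ let $L=-PC/\mu$, where
\[
\dot P=A_mP+PA_m^T+BB^T-PCC^TP/\mu
\]
and $P(0)$ is the orthogonal projector onto $\cV^\perp$. If $\Phi$ is the transition matrix of $A_m+LC^T$, then
\[
P(t)\ge\Phi(t,0)P(0)\Phi(t,0)^T+\int_0^t\Phi(t,s)BB^T\Phi(t,s)^Tds .
\]
By the Cauchy--Schwarz inequality, the part of $\xi-\hat e$ due to $\xi(0)$ and $w$ is at most $\norm{P(t)}^{1/2}(\norm{\xi(0)}+\norm w_{\mathcal L_2[0,t]})$. The part due to $d$ and $v$ is at most $\kappa_L\int(\norm d+\norm v)$. It remains to show that $P\to0$ uniformly on $[1,T_0]$ as $\mu\to0$.

Fix $t\ge1$ and $a\in\R^n$. For $\dot\xi=A_m\xi+Bw$, let $\mathcal O$ map $(\xi(0),w)\in\cV^\perp\times\mathcal L_2[0,t]$ to $C^T\xi\in\mathcal L_2[0,t]$, and let $\chi$ represent the functional $a^T\xi(t)$. Optimality of the Kalman--Bucy filter among linear estimators \cite{kal} says that
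\[
a^TP(t)a=\min_{g\in\mathcal L_2[0,t]}\ \norm{\chi-\mathcal O^*g}^2+\mu\norm g^2 .
\]
By Appendix~\ref{app:facts}, $\mathcal O$ is injective, so $\mathcal O^*$ has dense range. Hence $P(t)$ decreases to zero as $\mu\downarrow0$. Dini's theorem, applied to the trace, gives uniformity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
For $a>\norm{A_m}$, the solution of
\[
(A_m+aI)W+W(A_m+aI)^T=BB^T
\]
is positive definite and rational in $a$. Its condition number therefore grows at most polynomially. Fix $a$ with $\norm W\norm{W^{-1}}\ex^{-a\sigma}\le\epsilon^2$. Put $K=gB^TW^{-1}$ and $V=\xi^TW^{-1}\xi$. Completing the square gives, for large $g$,
\[
\dot V\le-2aV+\frac{\norm{F\xi+w}^2}{2g\underline\lambda-1}\le-aV+\frac{2\norm w^2}{2g\underline\lambda-1}.
\]
Integrate over $[0,\sigma]$ and increase $g$ if necessary.
\end{proof}

\end{document}
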